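# How Fast Can AI Grow on Renewables? A Drought Law for Linear Energy Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call artificial intelligence (AI) and renewable energy a *power couple* if clean-energy spending tends to infinity while AI's cumulative emissions stay finite. We determine when this happens in a repeated version of the capacity game of Gui and Dai. The energy system is a linear model that may include storage, transmission, deferrable work, and limited foresight. Weather consists of finitely many variables on a box, with power-law lower tails. Clean assets last one phase and have fixed, generic relative prices. The answer depends on a *drought index* $w$, computed by linear programming. If a finite portfolio can eliminate fossil use and $w>0$, the limiting elasticity of substitution between clean and fossil energy is exactly $1+1/w$. Suppose also that expansion is uniformly profitable on clean power, potential load grows at rate $G$, and clean costs fall at rate $r$. Then cumulative emissions are finite exactly when $G<(1+1/w)r$, and a power couple arises exactly when also $G>r$. This holds under both market-led and resource-led scaling. If no finite portfolio can eliminate fossil use, there is no power couple. We also find the critical learning rate, and show in a one-generator system that cheaper storage or any latency tolerance can turn finite cumulative emissions into infinite ones.

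## 1. Introduction

Data centers used roughly 415 TWh of electricity in 2024, and that figure is expected to more than double by 2030 (IEA 2025). Wind, solar, and storage have meanwhile become much cheaper. AI's climate footprint therefore depends on a race between a growing load and a shrinking fossil share.

Optimists expect AI to pay for the clean capacity that wins this race. Pessimists expect it to keep fossil plants running. Gui and Dai (2026) show that either can occur when a policymaker chooses clean capacity and a developer then chooses AI capability. If value grows at least as fast as energy use (*market-led scaling*), climate stress can produce a carbon-intensive "adaptation trap." Otherwise (*resource-led scaling*), it can produce a carbon-free "adaptation pathway."

Their model covers one technological phase. Clean supply is dependable or, in an extension, either fully available or absent. They conclude that renewables must keep pace with compute, and they list the roles of workload flexibility and latency tolerance as open questions. What pace is enough, and whether equilibrium investment delivers it, remain unknown.

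We answer these questions by repeating their game with a moving frontier, falling unit costs, and an accumulating carbon stock. The value of capability can be any continuous function. The policymaker may be forward-looking. Fossil use comes from an explicit dispatch problem under uncertain weather.

Call an energy system *firmable* if some finite clean portfolio serves the load in all weather. Our first result derives the substitutability of clean and fossil energy from the system's constraints. It assumes a linear system, weather on a box with power-law lower tails, and generic asset prices. The relevant quantity is a *drought index* $w$. For weather with a bounded positive density, $w$ is the number of simultaneous worst-case conditions one must plan for before the plan costs as much as full firming. In a firmable system with $w>0$, the cost-minimizing fossil share falls as the power $1+1/w$ of the relative clean price.

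Our second result shows that this exponent governs the game. Suppose expansion is uniformly profitable on clean power, potential load grows at rate $G$, and clean costs fall at rate $r$. In a firmable system with $w>0$, clean spending tends to infinity and cumulative emissions stay finite if and only if

$$r<G<\Bigl(1+\frac1w\Bigr)r .$$

We call the upper bound the *speed limit*. The scaling regime matters only through $G$, and the weights on spillovers, damages, and adaptation do not appear. Dependable supply has $w=0$ and no speed limit. A system that is not firmable admits no power couple on any path of demand and costs.

We then compute $w$ for a system with storage and deferrable work, where both kinds of flexibility can lower the speed limit. Two extensions follow. The first finds the learning rate at which AI's own purchases cut costs fast enough. The second gives a nonasymptotic bound when renewable yield is lognormal.

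Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 prove the drought law and solve the game. Section 6 studies flexibility, Section 7 gives the extensions, and Section 8 concludes.

## 2. Literature

The paper connects three streams of work.

### 2.1. AI Growth and Emissions

The order of moves, the energy cost, and the damage function are taken from Gui and Dai (2026). Golden et al. (2026) study the mismatch in timing between credited renewables and AI load. Ye et al. (2026) add AI to an integrated assessment model that has no separate energy sector. We derive an exact long-run criterion from the operation of that sector.

### 2.2. Substitution Between Clean and Fossil Energy

Climate-growth models usually take the elasticity of substitution as a parameter. Acemoglu et al. (2012) use the values 3 and 10, and Casey et al. (2023) show how substitutability determines the effect of clean subsidies. Comparing demand growth with an elasticity times a price trend is familiar from such models. Our contribution is the value of the elasticity and the proof that the comparison survives strategic, nonconcave scaling.

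The closest work is Wiskich (2019), who finds in a structural electricity model that the elasticity falls as the clean share rises. Aleti and Hochman (2020) also derive a nonconstant elasticity from intermittency. We obtain the exact limiting exponent for a general class of systems.

Perverse investment responses are known. Carbon pricing can discourage renewables (Aflaki and Netessine 2017), and so can cheaper storage (Holland et al. 2022). Numerical studies show the importance of firm clean power (Sepulveda et al. 2018) and of limited foresight (Schmidt 2025). Here such features determine whether cumulative emissions are finite.

### 2.3. Planning for Rare Events

Blanchet et al. (2024) and Deo and Murthy (2025) derive scaling laws for chance-constrained programs from the tails of unbounded risks. We study expected shortfall with bounded weather and multistage decisions, and the exponent comes from the constraints. The drought index combines two older ideas: budgets of uncertainty (Bertsimas and Sim 2004) and minimal cut sets (Barlow and Proschan 1975). The proofs use the error bound of Hoffman (1952) and standard monotonicity and envelope arguments (Topkis 1978; Milgrom and Segal 2002).

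## 3. Model

In each phase $t=0,1,\dots$, a policymaker provides clean capacity and a developer then chooses capability. Emissions are expected values. We write $A\asymp B$ if each side is at most a constant multiple of the other. For sequences, this is required only for large $t$.

### 3.1. Weather, Dispatch, and Fossil Use

A portfolio $v\in\mathbb R_+^J$ lists clean assets such as generators, stores, and lines. Their relative prices form a fixed, strictly positive vector $\gamma$, and the portfolio's *capacity* is $\gamma\cdot v$. Weather within a phase is a random vector $\omega\in[0,1]^N$, with $0$ the worst value of each coordinate.

A *dispatch* is an integrable random vector $q\ge0$. Its coordinate $q_i$ may depend only on the weather variables in a given set $O_i$. These sets can describe perfect foresight, real-time operation, or lead times. A dispatch serves load $z$ if, almost surely,

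$$Mq+\Bigl(R_0+\sum_{n=1}^N\omega_nR_n\Bigr)v\ \ge\ z\ell. \tag{1}$$

The matrices $R_0,\dots,R_N$ have nonnegative entries, so more assets and better weather never hurt. The matrix $M$ and the vector $\ell$ have no sign restrictions. They can encode storage losses, power limits, network flows, and deadlines. Fossil generation is $a\cdot q$, where $a\ge0$. Without clean assets all load is fossil:

$$\min\{a\cdot q:\ q\ge0,\ Mq\ge\ell\}=1.$$

**Assumption 1.** The law of $\omega$ has a density, bounded above and away from zero, with respect to a product probability measure $\mu=\bigotimes_n\mu_n$. For some $\nu_n\ge0$, we have $\mu_n([0,h])\asymp h^{\nu_n}$ on $0<h\le1$.

A continuous positive density on the box has every $\nu_n=1$, and its coordinates may be dependent. An atom at the worst value gives $\nu_n=0$.

Let $f(s)$ be the infimum of $\mathbb E[a\cdot q]$ over portfolios with $\gamma\cdot v\le s$ and dispatches serving one unit of load. The function $f$ is convex, nonincreasing, and Lipschitz, with $f(0)=1$. The developer selects the asset mix and the dispatch, so fossil use at load $z$ and capacity $y$ is

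$$F(z,y)=z\,f(y/z),\qquad F(0,y)=0.$$

The baseline of Gui and Dai is $f(s)=\max\{1-s,0\}$.

### 3.2. Capability and the Policy Objective

Capability $x\in[0,1]$ requires load $z=k_tx^{1+\alpha_t}$, where $k_t>0$ and $\alpha_t\ge0$. Each unit of load costs $c_r$, and each unit of fossil generation costs a further $\Delta=c_f-c_r>0$. Let $U_t(z)$ be market value less $c_rz$. It can be any continuous function on $[0,k_t]$. The developer maximizes

$$\Pi_t(z,y)=U_t(z)-\Delta F(z,y).$$

The *potential load* $\bar z_t$ is the largest maximizer of $U_t$. It is what the developer would choose if all power were clean.

Capacity lasts one phase and costs $g_t>0$ per unit, so clean spending is $I_t=g_ty_t$. This linear cost replaces the convex cost of Gui and Dai. Emissions are $E_t=e_fF(z_t,y_t)$ with $e_f>0$. The carbon stock follows $d_{t+1}=d_t+E_t$ from $d_0\ge0$. Welfare is

$$W_t=\eta\,\Pi_t(z_t,y_t)-\xi(1-bx_t)\,d_{t+1}-I_t,$$

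where $\eta>0$ weights profit, $\xi>0$ weights damages, and $b\in[0,1)$ measures adaptation.

The discount factor is $\delta\in[0,1)$. On an *equilibrium path*, each $z_t$ is a best response to $y_t$. Moreover, replacing $(y_t,z_t)$ by another capacity and a best response to it cannot raise $\sum_{s\ge t}\delta^{s-t}W_s$. The change in this sum is always finite. Equilibrium paths exist, and our results hold for all of them.

**Definition 1.** An equilibrium path is a *power couple* if $I_t\to\infty$ and $\sum_tE_t<\infty$.

Some results require expansion to be uniformly profitable on clean power.

**Assumption 2.** Every $\bar z_t$ is positive, and there is $\kappa>0$ such that $U_t(\bar z_t)-U_t(z)\ge\kappa\bar z_t$ for all $t$ and all $z\le\bar z_t/2$.

This covers both regimes of Gui and Dai, in which market value is $\theta_tx^\lambda$ with $\theta_t,\lambda>0$ and $\alpha$ is fixed. It holds under resource-led scaling ($\lambda<1+\alpha$) if $c_r>0$. It holds under market-led scaling ($\lambda\ge1+\alpha$) if $\inf_t\theta_t/k_t>c_r$.

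## 4. Fossil Use Near Full Decarbonization

We begin with a buyer who has one unit of load and faces a fossil price $p$ times the capacity price. Let $s(p)$ be the smallest minimizer of $s+pf(s)$, and let $u(p)=f(s(p))$ be the resulting fossil share.

A portfolio $v$ is *firm* if $Mq+R_0v\ge\ell$ for some $q\ge0$ with $a\cdot q=0$. Let $\bar K$ be the least capacity of a firm portfolio, or $\infty$ if there is none. The system is *firmable* if $\bar K<\infty$. In that case let $\bar v$ be a cheapest firm portfolio. Otherwise set $\bar v=(1,\dots,1)$.

A *drought* is a set $S\subseteq\{1,\dots,N\}$, and its size is $\nu(S)=\sum_{n\in S}\nu_n$. Think of the variables in $S$ as being at their worst, while the others supply unlimited energy. Accordingly, row $i$ of (1) is *retained in $S$* if $(R_n\bar v)_i=0$ for every weather variable $n\notin S$.

For $m\ge0$, the linear program $\mathcal D(m)$ chooses $v\ge0$ and one plan $q^S\ge0$ for each drought. It minimizes $\gamma\cdot v$ subject to three conditions:

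1. The inequality $Mq^S+R_0v\ge\ell$ holds in every row retained in $S$.
2. Each $q_i^S$ depends on $S$ only through $S\cap O_i$.
3. Whenever $\nu(S)\le m$, we have $a\cdot q^S=0$.

Let $K(m)$ be its value, or $\infty$ if it is infeasible. This is a nondecreasing step function that reaches $\bar K$ by $m=\sum_n\nu_n$. The *drought index* is

$$w=\min\{m\ge0:\ K(m)=\bar K\}.$$

In a firmable system, we call $\gamma$ *regular* if $\bar v$ is the only optimal portfolio of $\mathcal D(w)$. Every $\gamma$ outside a finite union of hyperplanes is regular.

**Theorem 1 (Drought law).** *Let Assumption 1 hold.*

*(i) If the system is firmable and $\gamma$ is regular, then $f(\bar K-h)\asymp h^{1+w}$ on $0\le h\le\bar K$. If $w=0$, then $u(p)=0$ for large $p$. If $w>0$, then*

$$u(p)\asymp p^{-(1+1/w)}\qquad(p\to\infty).$$

*(ii) If the system is not firmable, then $f(s)\asymp s^{-w}$ on $s\ge1$, and $u(p)\asymp p^{-w/(1+w)}$ as $p\to\infty$. There is a constant $C$ such that $s(p)\le Cp\,u(p)$ for all $p>0$.*

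Proofs appear in the Electronic Companion.

The intuition for part (i) is as follows. A buyer who stops $h$ short of full firming can arrange to burn fossil fuel only in droughts of size at least $w$. These have probability of order $h^w$ and cause a shortfall of order $h$. The buyer stops investing when the probability is about $1/p$. The shortfall is then about $p^{-1/w}$, and the product gives the result. The main step of the proof shows that no other asset mix or dispatch improves this order.

In part (i) with $w>0$, the ratio $s(p)/u(p)$ of clean to fossil input grows as $p^{1+1/w}$. In this sense the limiting elasticity of substitution is $1+1/w$. In part (ii) it is at most one.

Call asset $j$ a *backed-up variable generator* if each row $i$ in which it appears meets two conditions. First, $(R_n)_{ij}>0$ for at least one $n\ge1$. Second, some dispatch variable observes all those $\omega_n$, enters row $i$ positively, and enters no other row. That variable is fossil backup for missing output.

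**Corollary 1.** *In Theorem 1(i), suppose every $\nu_n\ge1$ and $\bar v$ includes a backed-up variable generator. Then $w\ge1$, so the limiting elasticity is at most two.*

## 5. Clean Capacity in Equilibrium

The policymaker does not behave like this buyer. Added capacity can make capability jump, raise emissions, and improve adaptation. Even so, two buyer problems bound the outcome. Put

$$P=2\Bigl(\eta\Delta+\frac{\xi e_f}{1-\delta}\Bigr).$$

**Proposition 1.** *Let $f:[0,\infty)\to[0,1]$ be any convex, nonincreasing, Lipschitz function. In every phase of every equilibrium path:*

*(i) $E_t\le e_f\,\bar z_t\,u(\eta\Delta/g_t)$.*

*(ii) If $I_t>2\xi b\,d_{t+1}$, then $y_t\le z_t\,s(P/g_t)$ and $E_t\ge e_f\,z_t\,u(P/g_t)$.*

The condition in (ii) says that clean spending is more than twice the largest possible adaptation benefit in that phase. Every power couple eventually meets it. The two relative prices differ by a constant factor, so Theorem 1 assigns them the same exponent.

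### 5.1. Firmable Systems: The Speed Limit

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, the system is firmable, $\gamma$ is regular, and $g_t\to0$. On every equilibrium path, $y_t\asymp z_t\asymp\bar z_t$ and the fossil share tends to zero.*

*(i) If $w=0$, then $E_t=0$ for all large $t$.*

*(ii) If $w>0$, the path is a power couple if and only if*

$$g_t\bar z_t\to\infty\qquad\text{and}\qquad\sum_t\bar z_t\,g_t^{1+1/w}<\infty.$$

*(iii) Let $w>0$, $\bar z_t\asymp e^{Gt}$, and $g_t\asymp e^{-rt}$, with $G,r>0$. Cumulative emissions are finite if and only if $G<(1+1/w)r$. The path is a power couple if and only if $r<G<(1+1/w)r$. Whenever $G>r$,*

$$E_t\asymp e^{[G-(1+1/w)r]\,t}.$$

The interval that supports a power couple has width $r/w$. Above it, clean capacity grows in proportion to load and the clean share tends to 100%, yet emissions grow exponentially. A portfolio with zero emissions is available in every phase, but its last units are never worth buying.

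Resource-led scaling gives no protection against this outcome. Conversely, market-led scaling produces only finite cumulative emissions below the speed limit.

### 5.2. Nonfirmable Systems: No Power Couple

**Theorem 3.** *Suppose Assumption 1 holds and the system is not firmable. There is $c>0$ such that, for any sequences $U_t$ and $g_t$, every equilibrium path has $E_t\ge cI_t$ whenever $I_t>2\xi b\,d_{t+1}$. Finite cumulative emissions therefore imply bounded clean spending.*

This case includes every system in which all clean generation can vanish for a whole phase and storage must be replenished within that phase.

### 5.3. Policy Design Implications

A one-time increase in the fossil premium or the damage weight does not move the speed limit. A continuing increase does.

**Corollary 2.** *In Theorem 2(iii), replace $\Delta$ and $\xi$ in phase $t$ by $\Delta e^{\tau t}$ and $\xi e^{\tau t}$, where $\tau\ge0$ and $\delta e^\tau<1$. Cumulative emissions are finite if and only if*

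$$\tau>\frac{w}{1+w}\,G-r.$$

For large $w$, the fossil premium must therefore grow almost as fast as clean spending, whose rate is $G-r$.

Dependable clean generation can remove the limit altogether. If the cheapest firm portfolio uses no weather-dependent asset, every row is retained in every drought, and $w=0$.

## 6. Storage, Latency, and Illustrative Magnitudes

Consider a cycle of $T\ge2$ periods with equal load. Weather is revealed after investment and before dispatch, and it satisfies Assumption 1 with every $\nu_n=1$. Measure energy in units of one period's load.

A unit of generation costs $\gamma_1$ and yields $A+(1-A)\omega_n$ in period $n$, where $0<A<1$. A unit of lossless storage costs $\gamma_2$. A latency tolerance of $L\ge0$ periods permits a backlog, which we model as $L$ further units of storage at no cost. Storage levels are cyclic. Let

$$\Gamma=\frac{\gamma_1}{A\gamma_2}$$

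be the number of periods of storage that cost as much as firming by generation alone.

**Proposition 2.** *This system is firmable. If $\Gamma$ is not an integer, then $\gamma$ is regular and*

$$w=\begin{cases}\min\{T,\lceil\Gamma\rceil\},&L=0,\\[2pt]T,&L>0.\end{cases}$$

With expensive storage ($\Gamma<1$) and rigid work, the speed limit is $2r$. Any latency tolerance lowers it to $(1+1/T)r$. Under the hypotheses of Theorem 2(iii), flexibility therefore turns finite cumulative emissions into infinite ones whenever $(1+1/T)r\le G<2r$. Sufficiently cheap storage has the same effect.

At a given capacity and load, flexibility never raises fossil use. But it makes the last units of generation useful only in long droughts, so the policymaker buys fewer of them. Shortfalls are then deeper when they occur.

Table 1 shows the magnitudes. Its last row uses Proposition 3 below.

**Table 1. Limits implied by the drought index in a firmable system.**

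| Drought index $w$ | 1 | 2 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Limit on $G/r$ | 2 | 1.5 | 1.2 | 1.1 | 1 |
| Critical annual $r$ if load doubles every six years | 5.8% | 7.7% | 9.6% | 10.5% | 11.6% |
| Critical cost reduction per doubling of cumulative capacity | 29.3% | 37.0% | 43.9% | 46.7% | 50% |

These figures are not forecasts. The exponents are asymptotic, and when $w$ is large they may emerge only at very small fossil shares.

## 7. Extensions

We first let AI's purchases drive the cost decline. We then give a bound that is not asymptotic.

### 7.1. Learning by Doing

Let $Y_t=Y_{t-1}+y_t$ be cumulative capacity, with $Y_{-1}>0$. Replace clean spending by

$$I_t=V(Y_t)-V(Y_{t-1}),\qquad V(Y)=c_0Y^{1-\beta},$$

where $c_0>0$ and $0<\beta<1$. Each doubling of $Y$ cuts marginal cost by the fraction $1-2^{-\beta}$. The policymaker accounts for the effect of today's purchases on later costs.

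**Proposition 3.** *Suppose Assumptions 1 and 2 hold, $\bar z_t\asymp e^{Gt}$ with $G>0$, and $\gamma$ is regular if the system is firmable. An equilibrium path is a power couple if and only if the system is firmable and*

$$\beta>\frac{w}{1+w}.$$

The growth rate cancels, so faster AI growth cannot make up for a learning curve that is too flat. Under the conditions of Corollary 1, costs must fall by more than $1-2^{-1/2}\approx29\%$ per doubling.

### 7.2. Uncertain Renewable Yield

Return to unit costs $g_t$, and drop both (1) and Assumption 1. Split the portfolio into weather-dependent generators $v^1$ and other assets $v^2$. Let $\varphi(v)\in[0,1]$ be the fossil share at normal yield. It can be any convex, nonincreasing, Lipschitz function.

After investment and before dispatch, generator output is multiplied by $e^{\varsigma Z}$, where $Z$ is standard normal and $\varsigma>0$. Thus

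$$f(s)=\min_{\gamma\cdot v\le s}\mathbb E\,\varphi(e^{\varsigma Z}v^1,v^2).$$

Let $I_t^1$ be spending on these generators, and let $u_t$ be the equilibrium fossil share.

**Proposition 4.** *Whenever $I_t>2\xi b\,d_{t+1}$,*

$$E_t\sqrt{2\ln(1/u_t)}\ \ge\ \frac{e_f\varsigma}{P}\,I_t^1,$$

*where the left side is zero if $u_t=0$. If load grows at most exponentially and $I_t^1\to\infty$, cumulative emissions are infinite.*

The square root is below $4.3$ at every clean share up to 99.99%. Throughout that range, the proposition makes emissions at least proportional to spending on wind and solar.

## 8. Conclusion

In the model studied here, the long-run relationship between AI and renewables is set by the energy system. Its drought index fixes the limiting elasticity of substitution. That elasticity fixes how fast AI can grow with finite emissions, how fast the fossil premium must rise, and how steep the learning curve must be.

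A clean share approaching 100% is therefore not evidence that emissions are under control. Storage and flexible computing lower costs, but they can also weaken the incentive to finish the transition.

The analysis holds relative clean prices and the dispatch horizon fixed, uses linear damages, and lets capacity be chosen afresh in each phase. It does not cover durable investment. Estimating $w$ for actual data-center regions, and the prices at which the asymptotic law becomes accurate, are the next empirical steps.

---

# Electronic Companion

Section EC.1 verifies the basic claims about the model. Section EC.2 proves the drought law, and Sections EC.3 and EC.4 prove the remaining results.

## EC.1. Preliminaries

**Properties of $f$.** The constraints and the objective are linear in $(v,q)$, so $f$ is convex. It is nonincreasing, and $f(0)=1$. Linear programming duality gives $\pi\ge0$ with $M^\top\pi\le a$ and $\pi\cdot\ell=1$. Multiplying (1) by $\pi$ yields $f(s)\ge1-Cs$ for a constant $C$. With convexity, this makes $f$ Lipschitz.

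**Regular prices are generic.** The program $\mathcal D(m)$ depends on $\bar v$ only through its support. As $\gamma$ and $m$ vary, its feasible portfolios therefore form one of finitely many polyhedra in $\mathbb R_+^J$. A strictly positive $\gamma$ is minimized on a bounded face. That face is a single point unless $\gamma$ is orthogonal to an edge, which excludes finitely many hyperplanes. Finally, $\bar v$ with a constant plan is feasible in $\mathcal D(w)$ and costs $K(w)$, so it is that point.

**Assumption 2 for power laws.** Put $\rho=\lambda/(1+\alpha)$, so that $U_t(z)=\theta_t(z/k_t)^\rho-c_rz$.

If $\rho<1$, then $\bar z_t>0$ and $U_t'(\bar z_t)\ge0$. Hence $U_t'(z)\ge c_r[(z/\bar z_t)^{\rho-1}-1]\ge0$ on $(0,\bar z_t]$. Take $\kappa=c_r\int_{1/2}^1(s^{\rho-1}-1)\,ds$.

If $\rho\ge1$, convexity gives $U_t(z)\le(z/k_t)U_t(k_t)$. So $\bar z_t=k_t$, and we take $\kappa=(\inf_t\theta_t/k_t-c_r)/2$.

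**The phase problem.** Fix the rest of the path. The equilibrium condition says that $(y_t,z_t)$ maximizes

$$\eta\Pi_t(z,y)-g_ty-\xi\bigl(1-bx_t(z)\bigr)\bigl(d_t+e_fF(z,y)\bigr)-\Lambda_te_fF(z,y) \tag{2}$$

over capacities and their best responses. Here $x_t(z)=(z/k_t)^{1/(1+\alpha_t)}$ and $\Lambda_t=\xi\sum_{s>t}\delta^{s-t}(1-bx_s)\ge0$. Note that $\xi+\Lambda_t\le\xi/(1-\delta)$.

**Existence.** The best-response graph is closed. Comparison with $y=0$ bounds any maximizer of (2) by

$$g_ty\le\eta\Delta k_t+\frac{\xi}{1-\delta}\Bigl(d_0+e_f\sum_{s\le t}k_s\Bigr).$$

If $\delta=0$, maximize phase by phase. If $\delta>0$, take optimal plans for increasing finite horizons. They obey the same bound, so a subsequence converges in every phase. The inequalities expressing (2) pass to the limit, by dominated convergence in $\Lambda_t$.

## EC.2. Proof of the Drought Law

We use two facts about a fixed finite system of linear inequalities.

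- If it has a solution, the distance from any point to its solution set is at most a constant times that point's largest constraint violation (Hoffman 1952).
- If it has no solution, every point's largest violation exceeds a fixed positive constant. This follows from Farkas' lemma.

*Proof of Theorem 1.*

**Step 1: Upper bounds on $f$.** We first choose a portfolio $v'$ and plans $q'^S$ that satisfy conditions 1 and 2 of the drought program, with

$$\gamma\cdot v'<\bar K,\qquad a\cdot q'^S=0\ \text{ whenever }\nu(S)<w.$$

If $w>0$, solve $\mathcal D(m)$ at the largest drought size $m<w$. If $w=0$, take $v'=0$ and a constant all-fossil plan.

Choose $C_0>0$ so that every entry of $Mq'^S+R_0v'-\ell$ is at least $-C_0$, for every $S$. Choose $\rho_0>0$ no larger than any positive entry of the vectors $R_n\bar v$, $n\ge1$. Put $H=2C_0/\rho_0$. For $0<h\le\min\{1/2,1/H\}$, define

$$S(\omega)=\{n:\ \omega_n\le Hh\}.$$

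By condition 2, $q'^{S(\omega)}$ respects the information sets. Assumption 1 and a union bound over droughts give $\mathbb P\{\nu(S(\omega))\ge w\}=O(h^w)$. Hence

$$\mathbb E\bigl[a\cdot q'^{S(\omega)}\bigr]=O(h^w). \tag{3}$$

Suppose the system is firmable, and let $\bar q$ be a zero-fossil plan for $\bar v$. Set

$$v=(1-h)\bar v+hv',\qquad q=(1-h)\bar q+h\,q'^{S(\omega)}.$$

Rows retained in $S(\omega)$ satisfy $Mq+R_0v\ge\ell$. Any other row $i$ falls short of this by at most $hC_0$. For such a row, some $n\notin S(\omega)$ has $(R_n\bar v)_i\ge\rho_0$, so

$$\omega_n(R_nv)_i\ge Hh\rho_0/2=hC_0.$$

Thus (1) holds with $z=1$. The capacity is $\bar K-h(\bar K-\gamma\cdot v')$, and by (3) expected fossil use is $O(h^{1+w})$. Rescaling $h$ gives $f(\bar K-h)=O(h^{1+w})$.

Suppose the system is not firmable. Set $v=v'+\bar v/h$ and $q=q'^{S(\omega)}$. A row that is not retained now receives a weather term of at least $H\rho_0>C_0$, so (1) again holds. The capacity is $O(1/h)$, and (3) gives $f(s)=O(s^{-w})$.

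**Step 2: From an arbitrary dispatch to drought plans.** Let $(v,q)$ serve one unit of load. For $h,\varepsilon\in(0,1]$, define the boxes

$$B_S=\{\omega:\ \omega_n\le\varepsilon h\text{ for }n\in S,\ \ \omega_n\le\varepsilon\text{ for }n\notin S\}.$$

Let $q^S$ be the $\mu$-average of $q$ over $B_S$. Because $\mu$ is a product measure, $q^S_i$ depends only on the sides of $B_S$ indexed by $O_i$. So condition 2 holds exactly, and $q^S\ge0$.

By Assumption 1, (1) holds $\mu$-almost everywhere. Average it over $B_S$. Row $i$ of $Mq^S+R_0v\ge\ell$ is then violated by at most

$$\varepsilon h\sum_{n\in S}(R_nv)_i+\varepsilon\sum_{n\notin S}(R_nv)_i. \tag{4}$$

Put $Q=\max\{a\cdot q^S:\nu(S)\le w\}$. We have $a\cdot q\ge0$, the density is bounded below, and $\mu(B_S)$ is at least a constant times $h^{\nu(S)}$. Therefore

$$\mathbb E[a\cdot q]\ge c_\varepsilon h^wQ, \tag{5}$$

where $c_\varepsilon>0$ does not depend on $v$, $q$, or $h$.

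**Step 3: Lower bound in a firmable system.** Let $\gamma\cdot v\le\bar K-h$. Then $v$ lies in a fixed bounded set, and $h\le|\gamma|\,|v-\bar v|$. In a row retained in $S$, we have $(R_nv)_i=(R_n(v-\bar v))_i$ for $n\notin S$. So (4) is at most $C_1\varepsilon|v-\bar v|$ in every retained row, with $C_1$ independent of $\varepsilon$.

Consider the constraints of $\mathcal D(w)$ together with $\gamma\cdot v\le\bar K$. By regularity, every solution has portfolio $\bar v$. Hoffman's bound gives

$$|v-\bar v|\le C_2\bigl(C_1\varepsilon|v-\bar v|+Q\bigr).$$

Fix $\varepsilon$ with $C_1C_2\varepsilon\le1/2$. Then

$$Q\ge\frac{|v-\bar v|}{2C_2}\ge\frac{h}{2C_2|\gamma|}.$$

By (5), $f(\bar K-h)$ is at least a constant times $h^{1+w}$ for small $h$. Since $f$ is monotone, $f\le1$, and $f(\bar K)=0$, both bounds extend to $0\le h\le\bar K$.

**Step 4: Lower bound in a nonfirmable system.** Let $\gamma\cdot v\le1/h$. Because $\bar v$ is strictly positive, a row retained in $S$ is a zero row of $R_n$ for every $n\notin S$. So (4) is at most $C_3\varepsilon$ in retained rows.

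The program $\mathcal D(w)$ is infeasible. Hence $\max\{C_3\varepsilon,Q\}\ge c_3$ for a fixed $c_3>0$. Fix $\varepsilon<c_3/C_3$. Then $Q\ge c_3$, and (5) gives $f(1/h)\ge c_\varepsilon c_3h^w$.

**Step 5: The buyer's problem.** In a firmable system, write $c_1h^{1+w}\le f(\bar K-h)\le c_2h^{1+w}$. We have $s(p)=\bar K-h_p$, where $h_p$ maximizes $h-pf(\bar K-h)$ on $[0,\bar K]$. The maximum is nonnegative, so $h_p\ge c_1p\,h_p^{1+w}$.

If $w=0$, this forces $h_p=0$ for $p>1/c_1$. If $w>0$, it gives $h_p\le(c_1p)^{-1/w}$. For large $p$, the trial value $h=(2c_2p)^{-1/w}$ earns at least $h/2$, so $h_p\ge h/2$. Thus $h_p\asymp p^{-1/w}$, which proves (i).

In a nonfirmable system with $p\ge1$, the trial value $s=p^{1/(1+w)}$ gives

$$s(p)+p\,u(p)\le C_4\,p^{1/(1+w)}$$

for some $C_4\ge1$. This bounds $u(p)$ above. It also gives $u(p)\ge f(C_4p^{1/(1+w)})$, which is the matching lower bound. Together these yield $s(p)\le Cp\,u(p)$. For $p<1$, comparison with $s=0$ gives $s(p)\le p$, and so $u(p)\ge f(1)>0$. This proves (ii). *Q.E.D.*

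*Proof of Corollary 1.* Remove the generator $j$ from $\bar v$ and start from the plan $\bar q$. For each row $i$ in which $j$ appears, let $X_i=\{n\ge1:(R_n)_{ij}>0\}$, which is nonempty. In drought $S$, raise that row's backup variable enough to replace $(R_0)_{ij}\bar v_j$ exactly when $X_i\subseteq S$.

This rule respects the information sets. Since $\bar v_j>0$, row $i$ can be retained only if $X_i\subseteq S$, so all retained rows hold. No fossil fuel is used when $S=\varnothing$, the only drought of size less than one. Hence $K(m)<\bar K$ for $m<1$. *Q.E.D.*

## EC.3. Proofs of the Equilibrium Results

*Proof of Proposition 1.* Drop the phase index and mark equilibrium values with a star.

**Best responses.** For $y<y'$ and $z>0$,

$$F(z,y)-F(z,y')=\int_y^{y'}-f'(\zeta/z)\,d\zeta.$$

This is nonnegative and, by convexity, nondecreasing in $z$. So $\Pi$ has increasing differences in $(z,y)$. Consequently the largest best response $z(y)$ is nondecreasing, and $\min\{z(y),z^*\}$ is a best response at every $y\le y^*$. Since $F$ is nondecreasing in $z$, no best response exceeds $\bar z$.

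The maximal profit $\Pi^\circ(y)=\max_z\Pi(z,y)$ is Lipschitz. Suppose it is differentiable at $y>0$, and let $z$ be a best response there. The function $\Pi(z,\cdot)$ touches $\Pi^\circ$ from below at $y$. Hence $(\Pi^\circ)'(y)=0$ if $z=0$, and otherwise

$$-\Delta f'_+(y/z)\le(\Pi^\circ)'(y)\le-\Delta f'_-(y/z).$$

The slopes of $f$ are at most $-1/p$ to the left of $s(p)$, and at least $-1/p$ to its right. Therefore

$$y<s(p)z\ \Rightarrow\ (\Pi^\circ)'(y)\ge\frac\Delta p,\qquad y>s(p)z\ \Rightarrow\ (\Pi^\circ)'(y)\le\frac\Delta p. \tag{6}$$

**Part (i).** Put $p=\eta\Delta/g$ and define

$$y^+=\inf\{y\ge y^*:\ y\ge s(p)z(y)\},\qquad z^+=z(y^+).$$

The set is nonempty because $z(y)\le\bar z$. Monotonicity of $z(\cdot)$ gives $y^+\ge s(p)z^+$. Hence $F^+:=F(z^+,y^+)\le\bar z\,u(p)$.

On $(y^*,y^+)$, (6) gives $\eta(\Pi^\circ)'\ge g$ almost everywhere. Moving to $(y^+,z^+)$ therefore weakly raises $\eta\Pi-gy$. It also weakly raises capability. If $F^+<F^*$, the move strictly raises (2), which is impossible. So $F^*\le F^+\le\bar z\,u(p)$.

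**Part (ii).** The hypothesis gives $y^*>0$. Then $z^*>0$, since otherwise the pair $(0,0)$ would be available and strictly better. Put $p=P/g$, $\hat s=s(p)$, and $s^*=y^*/z^*$. Suppose, for a contradiction, that $s^*>\hat s$.

Let $\tilde z(y)=\min\{z(y),z^*\}$ and define

$$y^-=\sup\{y\in[0,y^*]:\ y\le\hat s\,\tilde z(y)\},\qquad z^-=\tilde z(y^-).$$

Monotonicity gives $y^-\le\hat sz^-\le\hat sz^*<y^*$. For $y\in(y^-,y^*]$ we have $y>\hat s\tilde z(y)\ge\hat sz^-$. Hence $y^-=\hat sz^-$. Put $h=y^*-y^->0$. Moving to $(y^-,z^-)$ saves $gh$ and has three costs.

First, by (6), profit falls by at most $\Delta h/p$.

Second, because $z^-\le z^*$, fossil use rises by at most

$$z^-\bigl(f(\hat s)-f(s^*)\bigr)\le\frac{z^-(s^*-\hat s)}p\le\frac hp.$$

Third, $z^-/z^*\ge y^-/y^*$, so capability falls by

$$x^*\bigl[1-(z^-/z^*)^{1/(1+\alpha)}\bigr]\le1-\frac{z^-}{z^*}\le\frac h{y^*}.$$

The current damage term changes by

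$$\xi(1-bx^-)e_f(F^--F^*)+\xi b(x^*-x^-)\,d_{t+1}.$$

The total change in (2) is therefore at least

$$h\Bigl[g-\frac{\eta\Delta+(\xi+\Lambda)e_f}{p}-\frac{\xi b\,d_{t+1}}{y^*}\Bigr]\ \ge\ h\Bigl[\frac g2-\frac{\xi b\,d_{t+1}}{y^*}\Bigr]\ >\ 0.$$

This contradicts equilibrium. Hence $s^*\le s(p)$, and $F^*=z^*f(s^*)\ge z^*u(p)$. *Q.E.D.*

*Proof of Theorem 2.* At capacity $\bar K\bar z_t$, the load $\bar z_t$ uses no fossil fuel and is a best response. This pair has the highest attainable capability and no emissions, so it minimizes the damage terms in (2). Comparing the equilibrium with it gives

$$\eta\bigl[U_t(\bar z_t)-U_t(z_t)\bigr]\le g_t(\bar K\bar z_t-y_t). \tag{7}$$

Thus $y_t\le\bar K\bar z_t$. Once $g_t\bar K<\eta\kappa$, Assumption 2 and (7) also give $z_t>\bar z_t/2$. By Proposition 1(i) and Theorem 1,

$$f(y_t/z_t)\le2u(\eta\Delta/g_t)\to0.$$

Since $f(\bar K/2)>0$, eventually $y_t\ge\bar Kz_t/2$. Hence $y_t\asymp z_t\asymp\bar z_t$ and $I_t\asymp g_t\bar z_t$. If $w=0$, then $u(\eta\Delta/g_t)$ is eventually zero, which proves (i).

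Let $w>0$ and $\sigma=1+1/w$. Proposition 1(i) gives $E_t=O(\bar z_tg_t^\sigma)$, so the conditions in (ii) are sufficient. Conversely, in a power couple $d_t$ is bounded and $I_t\to\infty$. Proposition 1(ii) then applies for all large $t$ and gives $E_t\asymp\bar z_tg_t^\sigma$. This proves necessity.

For (iii), if $G\le r$, then spending is bounded and the upper bound on $E_t$ is summable. If $G>r$, the upper bound gives

$$d_{t+1}=O\Bigl(\sum_{s=0}^te^{(G-\sigma r)s}\Bigr)=o\bigl(e^{(G-r)t}\bigr)=o(I_t).$$

Proposition 1(ii) therefore applies eventually, and $E_t\asymp e^{(G-\sigma r)t}$. This is summable exactly when $G<\sigma r$. *Q.E.D.*

*Proof of Theorem 3.* Suppose $I_t>2\xi b\,d_{t+1}$ and put $p=P/g_t$. Proposition 1(ii) and Theorem 1(ii) give

$$I_t\le g_tz_t\,s(p)\le CP\,z_t\,u(p)\le\frac{CP}{e_f}E_t.$$

If cumulative emissions are finite, both $E_t$ and $d_t$ are bounded. Hence so is $I_t$. *Q.E.D.*

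*Proof of Corollary 2.* Divide the phase-$t$ payoffs by $e^{\tau t}$. This gives the original model with discount factor $\delta e^\tau$, unit cost $g_te^{-\tau t}$, and net value $U_te^{-\tau t}$. Potential load is unchanged, and the constant in Assumption 2 becomes $\kappa e^{-\tau t}$. The proof of Theorem 2 uses that constant only in the inequality $g_t\bar K<\eta\kappa$, which the rescaling preserves. So the criterion for finite emissions holds with $r+\tau$ in place of $r$. *Q.E.D.*

## EC.4. Proofs for Sections 6 and 7

*Proof of Proposition 2.* Let $o_n$, $j_n$, and $B_n$ denote clean output used, fossil output, and the storage level. All are nonnegative. With indices taken modulo $T$, the constraints at unit load are

$$o_n\le\bigl(A+(1-A)\omega_n\bigr)v_1,\qquad B_n\le v_2+L,\qquad B_n\le B_{n-1}+o_n+j_n-1.$$

The fossil share is $T^{-1}\sum_nj_n$. Summing over the cycle at $\omega=0$ shows that a firm portfolio needs $Av_1\ge1$, and this suffices. Thus $\bar v=(1/A,0)$ is the unique cheapest firm portfolio, and $\bar K=\gamma_1/A$.

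In a drought $S$, the output limits outside $S$ are dropped, so storage can be refilled in each such period. Foresight lets each drought be planned separately. For an integer $m<T$, the hardest drought of size at most $m$ is a run of $m$ consecutive periods. Hence

$$K(m)=\min\{\gamma_1v_1+\gamma_2v_2:\ v\ge0,\ \ m(1-Av_1)\le v_2+L\}.$$

If $L>0$, we can take $v_2=0$ and $v_1$ slightly below $1/A$. So $K(m)<\bar K$ for all $m<T$, and $w=T$.

If $L=0$, then $K(m)=\min\{\gamma_1/A,\ m\gamma_2\}$. This equals $\bar K$ exactly when $m>\Gamma$, and $\bar v$ is then the only minimizer. Finally, $\mathcal D(T)$ admits only firm portfolios, so its only minimizer is also $\bar v$. *Q.E.D.*

*Proof of Proposition 3.* We price capacity at its marginal cost net of future learning, an idea due to Spence (1981). Replacing $y_t$ by $y$ changes discounted spending by

$$(1-\delta)\sum_{s\ge t}\delta^{s-t}\bigl[V(Y_s+y-y_t)-V(Y_s)\bigr]. \tag{8}$$

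By concavity, (8) is at most $g_t(y-y_t)$, where

$$g_t:=(1-\delta)\sum_{s\ge t}\delta^{s-t}V'(Y_s)\in\bigl[(1-\delta)V'(Y_t),\,V'(Y_t)\bigr].$$

A deviation that is unprofitable at cost (8) is thus unprofitable at cost $g_t(y-y_t)$. So the path is an equilibrium of the main model with unit costs $g_t$. Also,

$$V'(Y_t)\,y_t\le I_t\le\frac{V'(Y_t)\,y_t}{1-\beta},$$

so $I_t\asymp g_ty_t$. Theorem 3 now settles the nonfirmable case.

Let the system be firmable. We claim that $Y_t\to\infty$. Otherwise $y_t\to0$. Consider the deviation to capacity $\bar K\bar z_t$ and load $\bar z_t$. It does not raise damages. For large $t$, its cost (8) is at most $V(\bar K\bar z_t)=o(\bar z_t)$. By Assumption 2, it raises profit by at least

$$\min\{\kappa\bar z_t,\ \Delta F(\bar z_t/2,y_t)\}\asymp\bar z_t.$$

The deviation is eventually profitable, a contradiction.

Hence $g_t\to0$, and Theorem 2 gives $y_t\asymp e^{Gt}$. It follows that $Y_t\asymp e^{Gt}$, $g_t\asymp e^{-\beta Gt}$, and $I_t\to\infty$. If $w=0$, emissions eventually vanish. If $w>0$, Theorem 2(iii) with $r=\beta G$ gives the condition $\beta(1+1/w)>1$. *Q.E.D.*

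*Proof of Proposition 4.* The function $f$ is convex, nonincreasing, and Lipschitz, so Proposition 1 applies. Put $p=P/g_t$ and $s^*=y_t/z_t\le s(p)$. Let $v$ be the developer's portfolio per unit of load. Let $s^1$ be the capacity of its generators, so that $I_t^1=g_tz_ts^1$. Define

$$X=\varphi(e^{\varsigma Z}v^1,v^2),\qquad\psi(h)=\mathbb E\,\varphi(e^{\varsigma Z-h}v^1,v^2).$$

Then $\psi(0)=\mathbb EX=u_t$. For $h>0$,

$$\psi(h)\ge f\bigl(s^*-(1-e^{-h})s^1\bigr)\ge u_t+\frac{(1-e^{-h})s^1}{p}.$$

Shifting and differentiating the normal density gives $\psi'(0)=-\mathbb E[ZX]/\varsigma$. Hence $\varsigma s^1/p\le-\mathbb E[ZX]$.

If $u_t=0$, then $X=0$ almost surely and $s^1=0$. Otherwise apply Jensen's inequality under the density $X/u_t$. Since $X\le1$, for every $\vartheta>0$,

$$\exp\Bigl(-\frac{\vartheta\,\mathbb E[ZX]}{u_t}\Bigr)\le\frac{\mathbb E[Xe^{-\vartheta Z}]}{u_t}\le\frac{e^{\vartheta^2/2}}{u_t}.$$

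Optimizing over $\vartheta$ gives $-\mathbb E[ZX]\le u_t\sqrt{2\ln(1/u_t)}$. Multiplying by $e_fz_t$ proves the stated bound.

Finally, suppose $I_t^1\to\infty$ and $\sum_tE_t<\infty$. The bound then applies for all large $t$. Put $F_t=E_t/e_f$, which tends to zero. Because load grows at most exponentially, there is a constant $C$ such that, for large $t$,

$$\frac{\varsigma I_t^1}{P}\le F_t\sqrt{2\ln(z_t/F_t)}\le CF_t\sqrt t+1.$$

So $F_t\ge t^{-1/2}$ eventually, which contradicts summability. *Q.E.D.*
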